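# Unrotating Locally, Learning Globally: The Sample Threshold for Federated Learning with a Shared Head

Claude

*Autonomous unpublished manuscript*

## Abstract

In local-global federated learning, each device keeps a private encoder and all devices share a prediction head. We determine how much data a device needs in order to align its encoder with the head. The head is a random polynomial of arbitrary fixed degree $p$ in $d$ Gaussian variables, and each device sees these variables through its own unknown rotation. Local training and its interpolations with a global model need order $d^p$ samples per device. Given the head, order $d^2$ samples determine the rotation. We give a polynomial-time algorithm that needs $\tilde O(d^{3-2/q})$ samples, where $q$ is the smallest degree above two that is present in the head. For a generic head this is $\tilde O(d^{7/3})$, whatever the value of $p$. We prove a matching lower bound for all estimators that have low degree in the head's higher-order coefficients, even if they depend arbitrarily on everything else. Finally, the head need not be known. Polynomially many devices can learn it from scratch in two rounds of averaging, at the same sample size per device.

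## 1 Introduction

Liang et al. [1] proposed LG-FedAvg, in which the lower layers of a network stay on each device and the upper layers are averaged. They argue that the shared head synchronizes the local representations. They explain an experiment on rotated digits by the hypothesis that a local model can "unrotate" its inputs. Their theory concerns a different object, an $\alpha$-interpolation of local and global linear predictors. A linear model cannot test the hypothesis, because rotating a linear head gives an arbitrary linear function of the same norm.

We study the hypothesis for nonlinear heads in high dimension. The difficulty is circular. The devices cannot pool their data until they are aligned, and each has too little data to learn the function that it should align to. We obtain three results.

1) *Alignment:* A device that is given the head can unrotate its data in polynomial time from $\tilde O(d^{3-2/q})$ samples (Theorem 1). The exponent is $7/3$ if the head has a cubic component. It is $5/2$ for the degree pattern $1,2,4,\dots$ of the ReLU.

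2) *Optimality:* Low-degree estimators fail below this threshold (Theorem 2), although the statistical threshold is $d^2$. For these estimators, adapting an encoder takes polynomially more samples than the encoder has parameters.

3) *Federation:* With no pretrained head and no shared examples, polynomially many devices reach error $\tilde O(d^2/N)+O(d^p/(MN))$, where $M$ devices hold $N$ samples each (Theorem 3). The local parameters are paid for by local data, and the global parameters by all the data.

## 2 Related Work

**Personalized federated learning.** Statistical theory has concentrated on the opposite split, with a shared representation and local heads [3]. Local encoders appear in [4], which aligns feature distributions and proves recovery of a latent subspace in a simplified model, and in the optimization analysis of [5]. In our model all devices have the same input distribution, so alignment must come from the labels. Ben-David and Schuller [6] gave uniform convergence bounds for tasks related by input transformations. We know of no earlier computational threshold for a shared nonlinear head.

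**Alignment.** Chizewer et al. [7] align random 3-tensors with unit-variance entries when the perturbation has Frobenius norm $O(d^{-3})$. At our threshold, a device's cubic tensor has correlation only about $d^{-1/3}$ with the truth. We compensate by using the linear and quadratic components as well. Our spectral filter is related to the graph matching method of Fan et al. [8]. Growing a family of weakly correlated features is an idea of Ding and Li [9]. Averaging invariants comes from orbit recovery [10].

**Low-degree bounds and random matrices.** Our lower bound starts from the cumulant inequality of Schramm and Wein [11]; see [12] for rotation-invariant tensor problems. The doubling argument in Lemma 2 follows an idea of Black, Drogin and Hernández [13] for random Schrödinger operators. The rank decomposition in Lemma 1 follows Briët and Vidick [14].

## 3 Local Alignment and Global Averaging

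**Model:** Let $H_\nu$ be the orthonormal Hermite polynomials on $\mathbb R^d$. Fix $p\ge3$, $\sigma>0$ and weights $a_\ell\ge0$ with $a_1,a_2,a_p>0$, all known. The head is

$$g=\sum_{1\le|\nu|\le p}a_{|\nu|}\,d^{-|\nu|/2}\,\theta_\nu H_\nu,\qquad \theta_\nu\ \text{i.i.d. }\mathcal N(0,1).$$

Device $m\in[M]$ has an unknown encoder $R_m\in O(d)$ and $N$ independent samples

$$x\sim\mathcal N(0,I),\qquad y=g(R_mx)+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2).$$

After whitening, this covers any injective linear measurement of the latent features, provided that the device knows its input covariance. Put

$$q=\min\{\ell\ge3:a_\ell>0\},\qquad \kappa=d^{1-2/q}.$$

**Notation:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For $d\times d$ matrices, $\tau(X)=\operatorname{tr}X/d$, $\langle X,Y\rangle=\tau(X^\top Y)$ and $\|X\|_2=\|X\|_F/\sqrt d$. Constants $c,C$ depend only on $p,\sigma$ and the weights, and $d$ is large. The notation $\tilde O$ hides powers of $\log d$.

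Let $\mathrm{He}_\ell(x)$ be the Hermite tensors $x,\ xx^\top-I,\dots$. For $a_\ell>0$, set $\Theta_\ell=a_\ell^{-1}d^{\ell/2}\,\mathbb E_x[g\,\mathrm{He}_\ell]$. These are independent symmetric Gaussian tensors, and the covariance of $\Theta_\ell$ is the sum of the $\ell!$ index permutations. Define

$$v=d^{-1/2}\Theta_1,\qquad A=d^{-1/2}\Theta_2,\qquad T=d^{-(q-1)/2}\Theta_q .$$

Then $A$ is a GOE matrix. We view $T$ as a $d\times d^{q-1}$ matrix. A batch of $n$ samples gives

$$\hat v=\frac1{a_1n}\sum_i y_ix_i,\qquad \hat A=\frac{\sqrt d}{a_2n}\sum_i y_i\mathrm{He}_2(x_i),\qquad \hat T=\frac{\sqrt d}{a_qn}\sum_i y_i\mathrm{He}_q(x_i).$$

On a device with encoder $R$, their means are $R^\top v$, $R^\top AR$ and $R^\top TR^{\otimes(q-1)}$. For a large constant $C_1$, the parameters are

$$\Lambda=\log^{C_1}d,\quad \delta=\Lambda^{-3},\quad J=\lceil\kappa\delta^{-2}\rceil,\quad n=\lceil d^2J\delta^{-4}\rceil,\quad L=1+\lceil\log_{q-1}\log d\rceil .$$

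> **Algorithm 1**
>
> **Server:**
> 1. Average the messages (3), and compute and broadcast $(\tilde v,\tilde A,\tilde T)$ as in §3.2.
> 2. Have each device run $\hat R_m\leftarrow\mathrm{Align}(\tilde v,\tilde A,\tilde T)$ and return the empirical means of $yH_\nu(\hat R_mx)$, $1\le|\nu|\le p$, over $N/3$ fresh samples.
> 3. Average these coefficients and broadcast the resulting polynomial $\hat g$.
>
> **Align$(v,A,T)$, run on a device:**
> 1. Compute $\hat v,\hat A$ from one batch. Define $\Phi$ by (1), and set $Q_0=d\,\Phi(v\hat v^\top)$.
> 2. Compute $Q_L$ recursively by $Q_{t+1}=\Phi\big(T(Q_t^{(1)}\otimes\dots\otimes Q_t^{(q-1)})\hat T^\top\big)$. Each node of the recursion tree uses a fresh batch for $\hat T$.
> 3. With $\hat v,\hat T$ from $N/\log^3d$ fresh samples, take as a candidate the orthogonal polar factor of $TQ_L^{\otimes(q-1)}\hat T^\top+d\,v\hat v^\top$.
> 4. Generate $\lceil\log^2d\rceil$ independent candidates. Return the one with the least median distance to the candidates, where $\operatorname{dist}(O,O')^2=\|O-O'\|_2^2+|(O-O')^\top v|^2$.

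### 3.1 Local Alignment

Write $U=e^{\mathrm iA}$ and $\hat U=e^{\mathrm i\hat A}$, and define

$$\Phi(Z)=\frac1{2J+1}\sum_{|j|\le J}U^jZ\hat U^{-j},\qquad w(\lambda)=\frac1{2J+1}\sum_{|j|\le J}e^{\mathrm ij\lambda}.\tag{1}$$

In the eigenbases of $A$ and $\hat A$, the map $\Phi$ multiplies entry $(a,b)$ by the real number $w(\lambda_a-\hat\lambda_b)$. It is therefore a self-adjoint contraction on real matrices. It nearly preserves $R$, and it keeps only a fraction $O(1/J)$ of isotropic noise.

The following heuristic explains the exponent. With $N$ samples, a device can follow $U^jv$ for about $k=N/d^2$ steps, so it knows $k$ directions. Feeding them into $T$ gives $k^{q-1}$ new directions, each with squared correlation $N/d^q$. Applying the powers of $U$ multiplies their number by $k$. The total squared correlation grows when $k^qN/d^q>k$, that is, when $N>d^{3-2/q}$.

### 3.2 Global Aggregation

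Initially there is no head to align to. Each device therefore builds a coordinate frame from its own data and reports its moments in that frame. Let $F(v,A,T)$ be the matrix with columns

$$d^{(q-1)/2}(2J+1)^{-q/2}\;U^{j_1}T(U^{j_2}v\otimes\dots\otimes U^{j_q}v),\qquad |j_1|,\dots,|j_q|\le J.\tag{2}$$

Let $\hat G$ consist of the real and imaginary parts of $F(\hat v,\hat A,\hat T)$, placed side by side, with $\hat T$ taken from a second batch. The device's frame is $\hat P=\hat T(\hat G_1\otimes\dots\otimes\hat G_{q-1})\Omega$, where $\Omega$ is a public standard Gaussian matrix with $d$ columns. The device sends

$$\hat P_1^\top\hat P_2,\qquad \hat P_1^\top\hat v,\qquad \hat P_1^\top\hat A\hat P_2,\qquad \hat P_1^\top\hat T(\hat P_2\otimes\dots\otimes\hat P_q).\tag{3}$$

In these products, every factor is computed from its own batches. The server averages the messages, as in FedAvg [2], and symmetrizes them. If $\Gamma$ is the first average, it applies $\Gamma^{-1/2}$ to every index of the other three to obtain $(\tilde v,\tilde A,\tilde T)$.

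### 3.3 Prediction on Old and New Devices

Device $m$ predicts with $\hat g\circ\hat R_m$. A new device downloads $\hat g$ and $(\tilde v,\tilde A,\tilde T)$, runs Align, and uploads nothing.

## 4 Theoretical Analysis

All proofs are in the appendices. The upper bounds hold for every *regular* head. This is a deterministic condition, stated in Appendix A.1, which the random head satisfies with probability $1-e^{-c\log^3d}$.

**Analysis of the baselines:** We begin with the interpolation studied in [1]. It includes local training ($\alpha=1$) and a single global model ($\alpha=0$).

**Proposition 1.** *Let the $R_m$ be independent and Haar distributed, let $N=o(d^p)$, and fix $\alpha$. Let each $f_m$ be computed from the data of device $m$, and let $f$ be computed from all the data. Then*

$$\frac1M\sum_m\mathbb E\|\alpha f_m+(1-\alpha)f-g\circ R_m\|_{L^2}^2\ge\frac{M-1}{M}\Big(\frac{a_p^2}{p!}-o(1)\Big).$$

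The other baseline knows the head and has unlimited computation.

**Proposition 2.** *Let $R$ be Haar distributed. Among estimators based on $g$ and $N$ samples, the least value of $\mathbb E\|\hat R-R\|_2^2$ tends to $0$ if $N/d^2\to\infty$, and to $1$ if $N/d^2\to0$.*

The value $1$ is the error of the trivial estimator $\hat R=0$.

**Analysis of local alignment:** Polynomial time suffices once $N$ exceeds $d^{3-2/q}$ by logarithmic factors.

**Theorem 1.** *Let $d^{3-2/q}\log^Cd\le N\le d^3$. For every regular $g$ and every $R\in O(d)$, $\mathrm{Align}(v,A,T)$ uses polynomially many arithmetic operations and returns $\hat R$ with*

$$\mathbb E\|\hat R-R\|_2^2+\mathbb E\|g\circ\hat R-g\circ R\|_{L^2}^2=\tilde O(d^2/N).$$

For the converse, call an estimator *degree $D$* if its entries are polynomials of degree at most $D$ in $(\theta_\nu)_{|\nu|\ge3}$. The coefficients may be arbitrary measurable functions of the samples, $v$ and $A$. This class contains all ordinary degree-$D$ polynomials of the input. It also allows unlimited spectral computation with $A$. Let $\mathrm{MMSE}_D$ be the infimum of $\mathbb E\|\hat R-R\|_2^2$ over the class, for a random head and a Haar distributed $R$.

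**Theorem 2.**

*(a) For any $D=D(d)\ge1$, if $N\le d^{3-2/q}/(2D)^C$, then $\mathrm{MMSE}_D\to1$.*

*(b) If $N\ge d^{3-2/q}\log^Cd$ and $D\ge C\log d$, then $\mathrm{MMSE}_D\to0$.*

In particular, at $N=d^{3-2/q-\gamma}$, estimators of degree $d^{c\gamma}$ do asymptotically no better than the trivial one.

**Analysis of the federated algorithm:** The same sample size suffices when nobody knows the head.

**Theorem 3.** *Let $N$ be as in Theorem 1, and let $M\ge d^{C_q}$, where $C_q$ depends only on $q$. Fix a regular $g$ and arbitrary encoders. With probability $1-o(1)$ over the first round of Algorithm 1, every device, old or new, satisfies*

$$\mathbb E\big[\|\hat g\circ\hat R_m-g\circ R_m\|_{L^2}^2\ \big|\ \text{first round}\big]=\tilde O\Big(\frac{d^2}N\Big)+O\Big(\frac{d^p}{MN}\Big).$$

*The algorithm runs in polynomial time, and each device uploads $O(d^p)$ numbers.*

**Corollary 1.** *For every fixed $p\ge3$, polynomially many devices with $\tilde O(d^{3-2/q})$ samples each reach vanishing error using local encoders and a shared head. On the same data, with Haar encoders, every interpolation in Proposition 1 has error bounded away from zero.*

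## 5 Conclusion

A shared nonlinear head can synchronize private representations, and a local model can unrotate its data efficiently. The sample exponent depends on the first degree above two in the head and not on the head's total degree. It lies strictly between $2$ and $3$, and low-degree estimators cannot improve it.

# Appendix

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\log^3d}$. We use four standard facts.

**(F1) Hypercontractivity [15].** A Hilbert-valued polynomial $P$ of degree $k$ in Gaussian variables satisfies $\|P\|_{L^r}\le r^{k/2}\|P\|_{L^2}$ for $r\ge2$. In any normed space the same holds up to a factor depending on $k$. Thus, for bounded $k$, $\|P\|\le(\log^Cd)\|P\|_{L^2}$ w.o.p.

**(F2) Matrix moment bounds [16].** Consider matrices of dimension $d^{O(1)}$.

- For independent centered Hermitian $Y_i$, $\ \mathbb E\|\sum Y_i\|^2\le C\log^2d\,(\|\sum\mathbb EY_i^2\|+\mathbb E\max\|Y_i\|^2)$.
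- For independent $Y_i\succeq0$, $\ \mathbb E\|\sum Y_i\|\le2\|\sum\mathbb EY_i\|+C\log d\;\mathbb E\max\|Y_i\|$.
- For a centered Gaussian matrix $F$, $\ \mathbb E\|F\|^2\le C\log d\,(\|\mathbb EFF^*\|+\|\mathbb EF^*F\|)$.

**(F3) Rigidity [17].** W.o.p., for every $i$, the $i$th eigenvalue of $A$ is within $d^{-2/3+o(1)}\hat\imath^{-1/3}$ of the corresponding semicircle quantile, where $\hat\imath=\min(i,d+1-i)$.

**(F4) Hanson–Wright.** For a standard Gaussian vector $z$, $|z^\top Bz-\operatorname{tr}B|\le C(\sqrt u\|B\|_F+u\|B\|)$ with probability at least $1-2e^{-u}$.

## A Analysis of the Algorithm

### A.1 Regular Heads

Put $F=F(v,A,T)$ and $\varepsilon=\Lambda(d^{1-q/2}+d^{-1})$, and note that $\varepsilon\kappa\le\delta$. Define

$$\mathcal D(X_1,\dots,X_{q-1})=T(X_1\otimes\dots\otimes X_{q-1})T^\top-\prod_i\tau(X_i)\,I .$$

For a large constant $C_0$, a head is *regular* if the following rotation-invariant conditions hold.

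- **(R1)** $\|g\|_{L^2}\le C_0$, $\ 3/4\le|v|\le5/4$, and $\|g\circ O-g\circ O'\|_{L^2}\le C_0\operatorname{dist}(O,O')$ on $O(d)$.
- **(R2)** Modulo $2\pi$, every interval of length $1/J$ contains at most $C_0d/J$ eigenvalues of $A$. Also $|w(A-\lambda)v|^2\le\Lambda/J$ for all real $\lambda$.
- **(R3)** For unit vectors $z_i$, $\ |T(z_2\otimes\dots\otimes z_q)|\le C_0d^{1-q/2}$ and $|T^\top z_1|\ge1/2$. The contraction of $T$ with two unit vectors has Frobenius norm at most $C_0d^{-1/2}$.
- **(R4)** $\|\mathcal D(X_1,\dots,X_{q-1})\|_2\le\varepsilon\prod_i\|X_i\|_2$ for all real $X_i$.
- **(R5)** $\|F\|\le\Lambda$ and $\|FF^*-I\|_2\le\delta$.

Since $|w(\lambda)|\le C/(1+J|\lambda|)$ on $[-\pi,\pi]$, the eigenvalue count in (R2) implies, for all $\lambda$,

$$\sum_aw(\lambda_a-\lambda)^2\le Cd/J,\qquad\sum_a|w(\lambda_a-\lambda)|\le Cd\log d/J.\tag{4}$$

**Lemma 1.** *W.o.p., $g$ satisfies (R1)–(R5), and so does every head obtained from it by a perturbation in degrees $1,2,q$ of $L^2$ norm at most $d^{-10q}$.*

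In Theorem 3, regularity is understood to include this stability under perturbation.

*Proof.* Powers of $\log d$ in this proof do not depend on $C_1$, so $\Lambda$ absorbs them.

*(R1)–(R3).* Gaussian concentration and nets of the sphere give (R3) and the norm bounds in (R1). They also show that the $d\times d^{\ell-1}$ flattening of $\Theta_\ell$ has norm at most $Cd^{(\ell-1)/2}$ for $\ell\ge2$. Replacing $O$ by $O'$ one index at a time then gives the last part of (R1). The eigenvalue count follows from (F3). In the eigenbasis of $A$ we have $\max_av_a^2\le\log^4d/d$ w.o.p., so (4) gives the rest of (R2).

*(R4).* View $\Theta_q$ as a vector, and let

$$\Psi=\Theta_q^\top(X_1\otimes\dots\otimes X_q)\Theta_q-\prod_i\operatorname{tr}X_i .$$

By duality, it suffices to prove $|\Psi|\le(d+d^{q/2-1})\log^Cd$ whenever all $\|X_i\|_F=1$.

Summation by parts over singular values writes such a matrix as a combination of matrices $V_r/\sqrt r$, with $V_r$ a partial isometry of rank $r$. The coefficients are nonnegative and sum to at most $\sqrt{1+\log d}$. We may therefore assume that each $X_i$ has this form, with rank $r_i$, and that $r_1$ is the largest rank.

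If $r_1>r_2\cdots r_q$, expand $X_2,\dots,X_q$ into rank-one terms. By (R3), the first term of $\Psi$ is at most $Cd\sqrt{r_2\cdots r_q/r_1}\le Cd$. The second is at most $\sqrt{r_1\cdots r_q}\le d$.

Otherwise $\|X_1\otimes\dots\otimes X_q\|\le1/r_1$. Tuples with these ranks have a $d^{-2q}$-net of size $e^{Cdr_1\log d}$. Applying (F4) with $u=C'dr_1\log d$ gives $|\Psi-\mathbb E\Psi|\le Cd\log d$ uniformly. Finally, $\mathbb E\Psi$ is a sum over the nonidentity permutations of products of traces. Each fixed point contributes at most $\sqrt d$ and each longer cycle at most $1$, so $|\mathbb E\Psi|\le Cd^{q/2-1}$.

*(R5).* Condition on $v,A$ and work in the eigenbasis of $A$. Let $E_{aj}=(2J+1)^{-1/2}e^{\mathrm ij\lambda_a}$. Then $(EE^*)_{ab}=w(\lambda_a-\lambda_b)$, so $\|E\|^2\le Cd\log d/J$ by (4). Put $B=d\operatorname{diag}(v)EE^*\operatorname{diag}(v)$. We have $\operatorname{tr}B=d|v|^2$ and $\|B\|\le d\log^Cd/J$.

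The matrix $FF^*$ is the average of $U^jTB^{\otimes(q-1)}T^\top U^{-j}$. Summing over permutations as above gives

$$\big\|\mathbb EFF^*-|v|^{2(q-1)}I\big\|\le C\|B\|/d .$$

Also $|v|=1+O(d^{-1/3})$ w.o.p. For a unit vector $z$,

$$(Fz)_a=\sum_{b_2,\dots,b_q}(\Theta_q)_{ab_2\dots b_q}\,v_{b_2}\cdots v_{b_q}\,(E^{\otimes q}z)_{ab_2\dots b_q}.$$

Hence $\Sigma=\mathbb EF^*F$ satisfies

$$\|\Sigma\|\le q!\,\max_bv_b^{2(q-1)}\,\|E\|^{2q}\le dJ^{-q}\log^Cd\le\delta^6\log^Cd .$$

The Gaussian Poincaré inequality gives $\mathbb E\|FF^*-\mathbb EFF^*\|_F^2\le4\operatorname{tr}\Sigma^2\le8d\|\Sigma\|$. Now (F1) and (F2) give (R5).

All these estimates hold with room to spare. The perturbation changes the norms involved by at most $d^{-q}$, and Weyl's inequality handles the eigenvalue counts. ∎

### A.2 Stability of the Filter

Fix a regular head. Align is equivariant, so we may take $R=I$. For any polynomial $P(x)$ of bounded degree, Cauchy–Schwarz and (F1) give $\mathbb E[y^2|P|^2]\le C\,\mathbb E|P|^2$. In particular,

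$$\operatorname{Cov}(\hat v)\preceq(C/n)I,\qquad\operatorname{Cov}(\hat T)\preceq(Cd/n)I.\tag{5}$$

The direct bound $\|\hat U^j-U^j\|\le|j|\,\|\hat A-A\|$ is too weak for our purpose. The next lemma replaces $|j|$ by $\sqrt{|j|}$.

**Lemma 2.** *W.o.p., $\ |\hat v-v|+\max_{|j|\le J}\|\hat U^j-U^j\|\le8\Lambda\delta^2$, and (4) also holds for the eigenvalues of $\hat A$.*

*Proof.* The bound on $\hat v$ follows from (5) and (F1). Set

$$\Delta=\hat A-A,\qquad \mathcal C_s(X)=e^{-\mathrm isA}Xe^{\mathrm isA},\qquad G_t=\int_0^t\mathcal C_s(\Delta)\,ds,\qquad \eta=\Lambda d/\sqrt n .$$

Then $\eta\sqrt J\le\Lambda\delta^2$. The matrix $G_t$ equals $\sqrt d/(a_2n)$ times a centered sum of $n$ copies of $Y=y\int_0^t\mathcal C_s(xx^\top-I)\,ds$. For $1\le t\le J$ and a unit vector $z$, a computation in the eigenbasis of $A$ and (R2) give

$$\mathbb E|Yz|^2\le C\max_b\sum_a\min\big(t,\,2/|\lambda_a-\lambda_b|\big)^2\le Cdt .$$

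Moreover, $\|Y\|\le t|y|(|x|^2+1)$ and $td\le n$. By (F1) and (F2), w.o.p. $\|G_t\|\le\eta\sqrt t$ for all $t=2^k\le J$. The same argument gives $\|\Delta\|\le\eta$.

Let $W_t=e^{-\mathrm itA}e^{\mathrm it\hat A}$ and $V_t=W_t-I-\mathrm iG_t$. The identity $W_t=I+\mathrm i\int_0^t\mathcal C_s(\Delta)W_s\,ds$ gives $\|V_1\|\le\eta^2$. Since $W_{s+t}=\mathcal C_s(W_t)W_s$ and $G_{2t}=G_t+\mathcal C_t(G_t)$,

$$V_{2t}=V_t+\mathcal C_t(V_t)+\mathcal C_t(W_t-I)(W_t-I).$$

We have $(2k+1)\eta\sqrt J\le1$ whenever $2^k\le J$. Induction on $k$ therefore gives $\|V_{2^k}\|\le(2k+1)2^k\eta^2$ and $\|W_{2^k}-I\|\le2\eta\,2^{k/2}$. The quantity $\|W_t-I\|$ is subadditive in $t$, so binary expansion gives $\|\hat U^j-U^j\|\le7\eta\sqrt J$.

It follows that $\|w(\hat A-\lambda)-w(A-\lambda)\|\le1/4$. By Weyl's inequality and (4), at most $Cd/J$ eigenvalues of $w(\hat A-\lambda)$ are at least $1/2$. Since $w\ge1/2$ on $[-1/J,1/J]$, this gives the eigenvalue count for $\hat A$, and hence (4). ∎

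Let $\hat F=F(\hat v,\hat A,T)$, with the true $T$. Changing one factor of (2) at a time and using (R3) shows that, on the event of Lemma 2,

$$\|\hat F-F\|_F\le C\Lambda\delta^2\sqrt d.\tag{6}$$

### A.3 Analysis of the Recursion

**Lemma 3.** *Conditionally on any first batch satisfying Lemma 2, $\ \mathbb E\|Q_L-I\|_2^2\le C\delta$.*

*Proof.* The early iterates are mostly noise, but the noise is small in each fixed direction. We therefore track two quantities:

$$s_t^2=\mathbb E\|Q_t\|_2^2,\qquad u_t^2=\sup_{\|Z\|_2\le1}\mathbb E\langle Z,Q_t-I\rangle^2 .$$

Let $X_1,\dots,X_{q-1}$ be the conditionally independent copies of $Q_t$, and put $S=T(X_1\otimes\dots\otimes X_{q-1})$. Then

$$Q_{t+1}=\prod_i\tau(X_i)\,\Phi(I)+\Phi\big(\mathcal D(X_1,\dots,X_{q-1})\big)+\Xi,\qquad\Xi=\Phi\big(S(\hat T-T)^\top\big).\tag{7}$$

Lemma 2 gives $\|\Phi(I)-I\|\le\delta$.

*The noise term.* Applying (R3) to each column of $S$ gives $\|S\|_F^2\le Cd\prod_i\|X_i\|_2^2$. If $e_a$ are the eigenvectors of $A$, the linear map $Y\mapsto\Phi(SY^\top)$ has squared Hilbert–Schmidt norm

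$$\sum_{a,b}w(\lambda_a-\hat\lambda_b)^2\,|S^\top e_a|^2\le(Cd/J)\|S\|_F^2 .$$

By (5), for $\|Z\|_2\le1$,

$$\mathbb E\|\Xi\|_2^2\le\frac{Cd^2}{nJ}\,s_t^{2(q-1)},\qquad\mathbb E\langle Z,\Xi\rangle^2\le\frac{Cd}n\,s_t^{2(q-1)}.\tag{8}$$

*The recursion for $s_t$.* Put $z_t=s_td^{-1/q}$. Assume inductively that $z_t\le\sqrt\delta$ and $\|\tau(Q_t)\|_{L^2}\le2$. This holds at $t=0$, because $|\tau(Q_0)|\le|v||\hat v|$ and (R2) gives $s_0^2\le d|\hat v|^2\Lambda/J\le\delta d^{2/q}$.

Our parameters satisfy $\varepsilon+Cd/\sqrt{nJ}\le1/\kappa$. Hence (7), (8) and (R4) give $s_{t+1}\le2^{q-1}+s_t^{q-1}/\kappa$. Since $\kappa=d^{(q-2)/q}$, this reads

$$z_{t+1}\le2^{q-1}d^{-1/q}+z_t^{q-1}.\tag{9}$$

In particular $z_{t+1}\le\sqrt\delta$. Also, since $s_t\le d^{1/q}$ and $n\ge d^{3-2/q}\delta^{-6}$, the second bound in (8) is at most $\delta^2$.

*The recursion for $u_t$.* Expanding the definitions gives $\mathbb EQ_1=F\hat F^*$. By (R5) and (6), $\|\mathbb EQ_1-I\|_2\le\delta+C\Lambda^2\delta^2\le2\delta$. Thus $u_1\le3\delta$.

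Now let $t\ge1$ and $u_t\le1$. Independence gives $\|\prod_i\tau(X_i)-1\|_{L^2}\le(1+u_t)^{q-1}-1\le2^qu_t$. Given $X_2,\dots,X_{q-1}$, we can write $\langle Z,\Phi\mathcal D\rangle=\langle Z',X_1\rangle$, where $\|Z'\|_2\le\varepsilon\prod_{i\ge2}\|X_i\|_2$. The $L^2$ norm of this term is therefore at most

$$\varepsilon s_t^{q-2}(1+u_t)\le2\varepsilon\kappa\le2\delta .$$

Altogether, $u_{t+1}\le2^qu_t+4\delta$. Since $2^{qL}\le\log^Cd$, a large $C_1$ ensures $u_t\le\sqrt\delta$ for $1\le t\le L$. Taking $Z=I$ gives $\|\tau(Q_{t+1})\|_{L^2}\le2$, which closes the induction.

*The last step.* Iterating (9) gives

$$z_t\le\max\big\{2^qd^{-1/q},\ \tfrac12(2\sqrt\delta)^{(q-1)^t}\big\}.$$

Hence $s_{L-1}\le2^q$. One more use of (7) bounds $(\mathbb E\|Q_L-I\|_2^2)^{1/2}$ by $2^qu_{L-1}+\delta+C/\kappa\le C\sqrt\delta$. ∎

**Proof of Theorem 1.** With probability $1-o(1)$ we have $\|Q_L-I\|_2\le1/2$. Then $\lambda=\tau(Q_L)^{q-1}$ lies between two positive constants. Let $Z=TQ_L^{\otimes(q-1)}\hat T^\top$ be the matrix in step 3. By (R4), (5) and $N\le d^3$,

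$$\mathbb E\big[\|Z-\lambda I\|_2^2+|\hat v-v|^2\ \big|\ Q_L\big]\le C\varepsilon^2+Cd^2\log^3d/N=\tilde O(d^2/N).$$

The polar factor of $Z+d\,v\hat v^\top$ minimizes $\lambda\|O-Z/\lambda\|_2^2+|O^\top v-\hat v|^2$ over $O(d)$. Compare it with $O=I$. With probability at least $3/4$, the candidate is within distance $r=\tilde O(d/\sqrt N)$ of $I$.

Except with probability $e^{-c\log^2d}$, a majority of the candidates have this property, and then the output is within $3r$ of $I$. The distance is bounded, so (R1) completes the error bound. Each recursion tree has $O(\log d)$ nodes. Thus Align uses at most $N/3$ samples and runs in polynomial time. ∎

**Proof of Theorem 2(b).** The matrix $Q_L$ has degree $O(\log d)$ in $T$, with coefficients that depend on the samples, $v$ and $A$. Lemmas 1 and 2 hold w.o.p., and Lemma 3 bounds the error on that event. In general, $\|Q_L\|_F$ is at most a product of $O(\log d)$ factors of the forms $d|v||\hat v|$ and $\|T\|_F\|\hat T\|_F$. Hölder's inequality and (F1) give $\mathbb E\|Q_L\|_F^4\le e^{C\log^2d}$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$. ∎

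### A.4 Analysis of Global Aggregation

**Proof of Theorem 3.** The messages (3) do not change when a device rotates its inputs. Given $\Omega$, they are therefore i.i.d. across devices, and we may compute their law at $R=I$. By independence of the batches, their means are

$$P^\top P,\qquad P^\top v,\qquad P^\top AP,\qquad P^\top TP^{\otimes(q-1)},$$

where $G=\mathbb E\hat G$ and $P=TG^{\otimes(q-1)}\Omega$.

We first show that $P$ is well conditioned. Let $\bar F=\mathbb E\hat F$, so that $GG^\top=\operatorname{Re}\bar F\bar F^*$. By (6), $\|\bar F-F\|_F=o(\sqrt d)$. The exceptional event is negligible here because $\mathbb E\|\hat F\|_F^2\le Cd$. With (R5), it follows that $GG^\top-I$ has trace norm $o(d)$. Thus $GG^\top\succeq\Pi/2$ for a projection $\Pi$ of corank $o(d)$.

Let $z$ be a unit vector. By (R3), applying $I-\Pi$ to one index of $T^\top z$ leaves norm at most $\sqrt{o(d)}\,C_0d^{-1/2}=o(1)$. Hence

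$$|(G^\top)^{\otimes(q-1)}T^\top z|\ge2^{-(q-1)/2}\,|\Pi^{\otimes(q-1)}T^\top z|\ge c .$$

A square Gaussian matrix has least singular value at least $C/d$ with probability $1-o(1)$. So, with that probability, $\|P^{-1}\|\le d$ and $\|\Omega\|_F\le d^{O_q(1)}$.

On this event the messages have second moments $d^{O_q(1)}$. For large $C_q$, Chebyshev's inequality makes their averages accurate to any required inverse power of $d$. The matrix $O=(P^\top P)^{-1/2}P^\top$ is orthogonal. Therefore, with probability $1-o(1)$, $(\tilde v,\tilde A,\tilde T)$ are the coefficients of a head $\tilde g$ that differs from $g\circ O^\top$ only in degrees $1,2,q$, and by at most $d^{-10q}$ in $L^2$. This head is regular. Replacing $(g,R_m)$ by $(g\circ O^\top,OR_m)$, we may assume $O=I$.

By Pinsker's inequality, $N$ fresh samples from $g$ and from $\tilde g$ differ in total variation by at most $\sqrt Nd^{-10q}/\sigma$. The proof of Theorem 1, applied to $\tilde g$, thus gives $\mathbb E\operatorname{dist}(\hat R_m,R_m)^2=\tilde O(d^2/N)$.

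Given the $\hat R_m$, the polynomial $\hat g$ has mean $M^{-1}\sum_mg\circ R_m\hat R_m^\top$. Each of its $O(d^p)$ coefficients has variance at most $C/(MN)$. By (R1) and convexity,

$$\mathbb E\|\hat g-g\|_{L^2}^2=\tilde O(d^2/N)+O\big(d^p/(MN)\big).$$

The triangle inequality and (R1) give the stated error on each device. ∎

## B The Low-Degree Lower Bound

We prove Theorem 2(a). Write $N=\varrho\,d^2\kappa$, so that $\varrho\le(2D)^{-C}$. We reveal enough information to split the posterior of the encoder into $O(\kappa)$ independent blocks. We then show that a degree-$D$ estimator reduces the squared Frobenius error by only $O(1)$ per block. The exponent enters through the identity

$$d^2(\kappa/d)^q=1.\tag{10}$$

### B.1 A More Informative Experiment

**Blocks.** Make the $\lceil\kappa\rceil$ eigenvalues nearest each edge of the spectrum of $A$ into singletons. Cut the rest into consecutive groups of odd size $b\asymp\hat\imath^{2/3}d^{1/3}/\kappa$ near index $i$, adding one singleton if parity requires it.

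There are $O(\kappa)$ groups. Their sizes satisfy $b_j\le Cd/\kappa$, and $b_j\ge c(d/\kappa)^{1/3}$ unless $b_j=1$. By (F3), a nonsingleton group has spectral width $w_j\le Cb_jd^{-2/3}\hat\imath^{-1/3}$, so

$$\kappa d\,w_j^2\le Cb_j.\tag{11}$$

Let $E_j$ be the corresponding spectral subspaces, and let $\mathcal H=\prod_jSO(E_j\cap v^\perp)$. This group fixes $v$. Write $R=hR_0$, where $h$ is Haar on $\mathcal H$ and $R_0$ is independent and Haar on $O(d)$. Reveal $R_0$ and replace each $x_i$ by $R_0x_i$. The task is now to estimate $h=\bigoplus_jh_j$, where $h_j$ acts on $E_j$.

**Designs.** In this appendix, $\theta$ denotes the vector of coefficients of degree at least $q$. Coefficients with zero weight are independent of everything else and may be revealed. Let

$$\phi(x)=\big(a_{|\nu|}d^{-|\nu|/2}H_\nu(x)\big)_{q\le|\nu|\le p}.$$

Then $\phi(hx)=\pi(h)\phi(x)$ for an orthogonal representation $\pi$. Let $\mathsf M$ have rows $\phi(x_i)$, and let $\mathsf M_2$ be the analogous matrix for degree two. Put $b_*=\sum_{\ell\ge q}a_\ell^2/\ell!$ and $\beta=c_1\kappa$, where $c_1$ is a small constant. We claim that, with probability $1-o(1)$,

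$$\|\mathsf M_2\|^2\le\beta\sigma^2/2,\qquad\|\mathsf M\mathsf M^\top-b_*I\|\le\sigma^2/8.\tag{12}$$

We use Mehler's formula for $\mathsf K_\ell(u,u')=\sum_{|\nu|=\ell}H_\nu(u)H_\nu(u')$ on $\mathbb R^b$:

$$\sum_\ell t^\ell\mathsf K_\ell(u,u')=(1-t^2)^{-b/2}\exp\frac{2t\,u^\top u'-t^2(|u|^2+|u'|^2)}{2(1-t^2)}.\tag{13}$$

It gives $\mathsf K_\ell(x,x)=|x|^{2\ell}/\ell!+O((|x|^2+d)^{\ell-1})$ on $\mathbb R^d$. So, with probability $1-o(1)$, the rows of $\mathsf M_2$ have bounded norm and the diagonal of $\mathsf M\mathsf M^\top$ is uniformly $b_*+o(1)$. The rows of $\mathsf M_2$ have covariance $a_2^2d^{-2}I$. The matrix Chernoff bound gives $\|\mathsf M_2\|^2\le C(\varrho\kappa+\log d)$, which proves the first claim.

The off-diagonal part of $\mathsf M\mathsf M^\top$ is four times the average of its $S\times S^c$ blocks over all $S\subseteq[N]$. Condition on the rows in $S^c$, and apply (F1) and (F2) to the outer products of the vectors $\mathsf M_{S^c}\phi(x_i)$, $i\in S$. This gives

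$$\mathbb E\|\mathsf M_S\mathsf M_{S^c}^\top\|^2\le Nd^{-3}\log^Cd\;\mathbb E\|\mathsf M\|^2 .$$

The same facts give $\mathbb E\|\mathsf M\|^2\le\log^Cd$, so the right side is $o(1)$. This proves (12).

**Labels.** The vector $\vartheta=\pi(h)^\top\theta$ is standard Gaussian and independent of $h,v,A$ and the inputs. Put $\gamma=(b_*+\sigma^2/4)^{-1}$. On the event (12), replace the labels by

$$A'=h^\top Ah+\beta^{-1/2}A'',\qquad\zeta=\sqrt\gamma\,\mathsf M\vartheta+(I-\gamma\mathsf M\mathsf M^\top)^{1/2}\xi',$$

where $A''$ is an independent copy of $A$ and $\xi'$ is standard Gaussian.

The linear part of the labels is known, because $h$ fixes $v$. From $A'$ we obtain the quadratic part with Gaussian noise of covariance $\beta^{-1}\mathsf M_2\mathsf M_2^\top$. From $\zeta/\sqrt\gamma$ we obtain the remaining part with noise covariance $\gamma^{-1}I-\mathsf M\mathsf M^\top$. Both covariances are at most $(\sigma^2/2)I$. Adding independent noise therefore reproduces the labels, with the correct joint law. It suffices to prove the bound in this new experiment.

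The inputs and $\zeta\sim\mathcal N(0,I)$ carry no information about $h$. Given them and $h$,

$$\theta\sim\mathcal N(C_h\zeta,\ I-C_hC_h^\top),\qquad C_h=\sqrt\gamma\,[\phi(hx_1),\dots,\phi(hx_N)],\tag{14}$$

and (12) gives $I-C_hC_h^\top\succeq cI$.

Given all observations other than $\theta$, the blocks $h_j$ are independent. Their densities are proportional to $\exp\big(\tfrac{\beta d}2\operatorname{tr}(A_j'h_j^\top A_jh_j)\big)$, where $A_j$ and $A_j'$ are the diagonal blocks. Subtracting the same scalar from both does not change this law. We may thus assume, with probability $1-o(1)$, that $\|A_j\|\le w_j$ and $\|A'_j\|\le w_j+3\sqrt{b_j/(\beta d)}$ for all nonsingleton blocks. By (11),

$$\beta d\,\|A_j\|\,\|A_j'\|\le C\sqrt{c_1}\,b_j.\tag{15}$$

From now on, fix $v,A,A'$ with these properties. Let $h,h'$ be independent draws from the posterior.

### B.2 Overlaps

**Lemma 4.** *For every $j$ and $r\ge2$, $\ \|\operatorname{tr}(h_j^\top h_j')\|_{L^r}\le C\sqrt r$.*

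*Proof.* Singletons are trivial. Otherwise write $h_j=1\oplus O$, with $O\in SO(b)$ and $b=b_j-1$ even. Up to a constant, the log-density is the value at $s=1$ of

$$\tfrac{\beta d}2\operatorname{tr}(B'O^\top BO)+s\,\beta d\,u^\top Ou',$$

where $B,u$ and $B',u'$ are sub-blocks of $A_j$ and $A'_j$.

By (15), for $0\le s\le1$ its Hessian in the Frobenius metric is at most $C\sqrt{c_1}\,b$. The Ricci curvature of $SO(b)$ is $(b-2)/4$. For small $c_1$, the Bakry–Émery criterion [18, §4.4] gives Poincaré and log-Sobolev inequalities with constant $C/b$.

At $s=0$, the symmetry $O\mapsto-O$ gives $\mathbb EO=0$. For $\|Z\|_F=1$, the Poincaré inequality gives

$$\Big|\frac d{ds}\mathbb E_s\operatorname{tr}(Z^\top O)\Big|=\big|\operatorname{Cov}_s\big(\operatorname{tr}(Z^\top O),\,\beta d\,u^\top Ou'\big)\big|\le\frac Cb\,\beta d\,|u||u'|\le C .$$

Hence $\mathbb E\operatorname{tr}(O^\top O')=\|\mathbb EO\|_F^2\le C$ at $s=1$. The function $\operatorname{tr}(O^\top O')$ is $\sqrt{2b}$-Lipschitz, so log-Sobolev concentration finishes the proof. ∎

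Use coordinates adapted to the $E_j$. A *type* $e$ is a multiset of blocks with $q\le|e|\le p$. Let $\phi_e$ and $C_h^e$ be the parts of $\phi$ and $C_h$ that have degree $e(j)$ in block $j$. The matrix $C^e_h$ depends only on the $h_j$ with $j\in e$. Define

$$K_e(x,x')=\phi_e(hx)^\top\phi_e(h'x'),\qquad\omega(e)=\sqrt\varrho\,\kappa^{1-|e|}.$$

**Lemma 5.** *Let the $x_i$ be i.i.d. standard Gaussian, independent of $h,h'$. For even $r\ge2$, any type $e$, and any type $e'$ with no block in common with $e$,*

$$\Big\|\sum_iK_e(x_i,x_i)\Big\|_{L^r}\le r^C\omega(e),\qquad\kappa\,\Big\|\sum_{i,i'}K_e(x_i,x_{i'})K_{e'}(x_i,x_{i'})\Big\|_{L^r}\le r^C\omega(e)\omega(e').$$

*Proof.* Let $\ell=|e|$ and $\ell'=|e'|$. Cauchy's estimate in (13) gives

$$|\mathsf K_k(u,u')|\le C\big(|u^\top u'|+|u|+|u'|+\sqrt b\big)^k\qquad(k\le p).$$

The kernel $K_e$ is $a_\ell^2d^{-\ell}$ times a product of such kernels, one per block. By (F4) and Lemma 4, each bracket has $L^r$ norm at most $Cr\sqrt{d/\kappa}$. Thus, whether or not $i=i'$,

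$$\|K_e(x_i,x_{i'})\|_{L^r}\le r^C(d\kappa)^{-\ell/2}.\tag{16}$$

Next, $\mathbb E_xK_e(x,x)=a_\ell^2d^{-\ell}\chi$, where $\chi=\operatorname{tr}(\pi_e(h)^\top\pi_e(h'))$. The representation $\pi_e(h)$ is the restriction of $\bigotimes_jh_j^{\otimes e(j)}$ to an invariant subspace. Therefore

$$\mathbb E\chi^r=\|\mathbb E\,\pi_e(h)^{\otimes r}\|_F^2\le\mathbb E\prod_j\operatorname{tr}(h_j^\top h_j')^{re(j)}\le r^{Cr}.$$

Condition on $h,h'$ and apply (F1) to the centered first sum. Its full $L^r$ norm is then at most

$$r^C\big(Nd^{-\ell}+\sqrt N(d\kappa)^{-\ell/2}\big).$$

By (10), the two terms in parentheses equal $\kappa^{1-\ell}$ times $\varrho\,d^{2-2\ell/q}$ and $\sqrt{\varrho/\kappa}\,d^{1-\ell/q}$ respectively. Since $\ell\ge q$, both are at most $\omega(e)$.

In the second sum, a term with $i\ne i'$ has mean zero in each of its two arguments, because $e$ and $e'$ use disjoint coordinates. Distinct unordered pairs are therefore orthogonal given $h,h'$. Use (F1) for these terms, the triangle inequality for the $N$ diagonal terms, and (16) for both. The norm of the sum is at most $r^CN(d\kappa)^{-(\ell+\ell')/2}$. By (10), $\kappa$ times this equals $r^C\omega(e)\omega(e')\,d^{2-(\ell+\ell')/q}$, and the last factor is at most $1$. ∎

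### B.3 Cumulants

We use the following result of Schramm and Wein [11, Theorem 2.2 and §2.5]. Suppose that $Y=X+Z$, where $Z$ is standard Gaussian and independent of $(t,X)$. Then every polynomial $f$ of degree at most $D$ satisfies

$$\mathbb E(f(Y)-t)^2\ge\mathbb Et^2-\sum_{k=0}^D\frac1{k!}\,\|\operatorname{cum}(t,X,\dots,X)\|_F^2,$$

where the joint cumulant tensor has $k$ copies of $X$. Their statement takes $t$ to be a function of $X$. Replacing $t$ by $\mathbb E[t\mid X]$ gives this form.

By (14), $\theta$ contains an independent $\mathcal N(0,cI)$ summand. Fix a block $j$ and condition on all observations other than $\theta$. Summing over the entries of $h_j$ gives

$$\mathbb E\|f(\theta)-h_j\|_F^2\ge b_j-\sum_{k=0}^Dc^{-k}\sum_{\mathbf e=(e_1,\dots,e_k)}\|\mathcal K_{\mathbf e}\|_F^2,\qquad\mathcal K_{\mathbf e}=\operatorname{cum}(h_j,\theta_{e_1},\dots,\theta_{e_k}).\tag{17}$$

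Let $s_i$ be a formal vector of type $e_i$. By (14), $\mathcal K_{\mathbf e}$ is the coefficient, multilinear in $s_1,\dots,s_k$, of $\mathbb E_h[h_je^W]/\mathbb E_h[e^W]$, where

$$W=\sum_is_i^\top C_h^{e_i}\zeta-\sum_{i<l}s_i^\top C_h^{e_i}(C_h^{e_l})^\top s_l.\tag{18}$$

This formula defines $\mathcal K_{\mathbf e}$ for all inputs. To bound its squared norm from above, we may drop the event (12) and integrate over independent standard Gaussian inputs and $\zeta$.

Set $e_0=\{j\}$. Join two indices in $\{0,\dots,k\}$ if their types share a block, and let $m(\mathbf e)+1$ be the number of connected components. A disconnected tuple need not have zero cumulant, because the same samples enter every block. The next lemma shows that each extra component costs a factor $1/\kappa$.

**Lemma 6.** *For $1\le k\le D$, $\ \mathbb E\|\mathcal K_{\mathbf e}\|_F^2\le(2D)^{Ck}\,\kappa^{-m(\mathbf e)}\prod_{i=1}^k\omega(e_i)$.*

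*Proof.* Call a pair $\{i,l\}\subseteq[k]$ a *bridge* if $i$ and $l$ lie in different components. Multiply the bridge terms in (18) by a complex variable $z$. This defines a polynomial $\mathcal K_{\mathbf e}(z)$ with $\mathcal K_{\mathbf e}(1)=\mathcal K_{\mathbf e}$.

*Vanishing at zero.* The ratio above equals $\sum_r\operatorname{cum}(h_j,W,\dots,W)/r!$, with $r$ copies of $W$. Expand each $W$ into its terms. If a multilinear contribution uses fewer than $m(\mathbf e)$ bridges, its arguments split into two nonempty families that depend on disjoint sets of blocks. The families are independent, so the cumulant vanishes. Hence $z^{m(\mathbf e)}$ divides $\mathcal K_{\mathbf e}(z)$.

*Size on the circle $|z|=\sqrt\kappa$.* The moment-cumulant formula gives

$$\mathcal K_{\mathbf e}(z)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{S\in\mathcal P}\mu_S,\tag{19}$$

summed over partitions of $\{0,\dots,k\}$. Here $\mu_S$ is the coefficient, multilinear in $(s_i)_{i\in S\setminus\{0\}}$, of $\mathbb E_h[h_je^W]$ if $0\in S$, and of $\mathbb E_h[e^W]$ otherwise.

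Factor out the value of $e^W$ at $z=1$, which generates the Hermite tensors of $\zeta$. Then $\mu_S$ is a sum, over matchings $\mathcal M$ made of bridges inside $S$, of

$$(1-z)^{|\mathcal M|}\;\mathbb E_h\Big[h_j\otimes\bigotimes_{\{i,l\}\in\mathcal M}C_h^{e_i}(C_h^{e_l})^\top\otimes\bigotimes_{i\in S'}C_h^{e_i}\Big]\,\mathrm{He}_{|S'|}(\zeta).$$

In this expression, $S'$ is the set of unmatched nonzero indices, and $h_j$ is omitted if $0\notin S$. The Hermite tensor contracts the sample indices of the last factor.

We use $\mathbb E_\zeta\|B\,\mathrm{He}_r(\zeta)\|_F^2\le r!\|B\|_F^2$, and we write the squared norm of the $h$-expectation using two independent copies $h,h'$. The second moment of the displayed term is at most

$$|S'|!\,C^{|S|}\;\mathbb E\bigg[\big(1+|\operatorname{tr}h_j^\top h_j'|\big)\prod_{\{i,l\}\in\mathcal M}\kappa\Big|\sum_{a,a'}(K_{e_i}K_{e_l})(x_a,x_{a'})\Big|\ \prod_{i\in S'}\Big|\sum_aK_{e_i}(x_a,x_a)\Big|\bigg].$$

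Apply Hölder's inequality with exponent $2(D+1)$, together with Lemmas 4 and 5. There are at most $|S|^{|S|}$ matchings, so

$$\mathbb E\|\mu_S\|_F^2\le(2D)^{C|S|}\prod_{i\in S\setminus\{0\}}\omega(e_i).$$

Each $\mu_S$ is a polynomial of degree at most $(p+1)|S|$ in the inputs and $\zeta$. By (F1), its squared $L^{2(k+1)}$ norm obeys the same bound with a larger $C$. The absolute coefficients in (19) sum to at most $(k+1)^{2k+2}$. Hölder's inequality now gives

$$\mathbb E\|\mathcal K_{\mathbf e}(z)\|_F^2\le(2D)^{Ck}\prod_i\omega(e_i)\qquad\text{for }|z|=\sqrt\kappa .$$

The maximum principle for the Hilbert-valued polynomial $z^{-m(\mathbf e)}\mathcal K_{\mathbf e}(z)$ proves the lemma. ∎

**Proof of Theorem 2(a).** A tuple $\mathbf e$ uses at most $m(\mathbf e)+\sum_i(|e_i|-1)$ blocks other than $j$. There are at most $(2D)^{Ck}$ patterns of sizes and coincidences among its entries, and $O(\kappa)$ choices for each such block. The powers of $\kappa$ in this count cancel those in Lemma 6. Hence

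$$c^{-k}\sum_{\mathbf e}\mathbb E\|\mathcal K_{\mathbf e}\|_F^2\le\big((2D)^{C'}\sqrt\varrho\big)^k\le2^{-k},$$

provided that the constant in the theorem is large enough. The term $k=0$ in (17) is $\|\mathbb Eh_j\|_F^2\le C$, by Lemma 4.

Sum (17) over the $O(\kappa)$ blocks. The discarded events have probability $o(1)$, and the loss on them is nonnegative. Therefore

$$\mathbb E\|\hat R-R\|_F^2\ge(1-o(1))\,d-C\kappa=(1-o(1))\,d .\qquad∎$$

## C Analysis of the Baselines

**Proof of Proposition 1.** Let $r_m$ be the degree-$p$ Hermite component of $g\circ R_m-\alpha f_m$. For any $f$, the average error is at least the empirical variance of the $r_m$, which is

$$\frac1{2M^2}\sum_{m\ne m'}\|r_m-r_{m'}\|_{L^2}^2 .$$

Let $\pi_p$ be the representation of $O(d)$ on the $d_p=\binom{d+p-1}p$ coefficients of degree $p$. Put $B=\pi_p(R_m)-\pi_p(R_{m'})$, so that $\|B\|\le2$.

Condition on the encoders, the inputs and the lower-degree coefficients. The labels of the two devices are then $2N$ noisy linear measurements of the degree-$p$ coefficients. The posterior covariance dominates a projection of corank at most $2N$. Since $f_m-f_{m'}$ depends only on these two devices,

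$$\mathbb E\|r_m-r_{m'}\|_{L^2}^2\ge a_p^2d^{-p}\big(\mathbb E\|B\|_F^2-8N\big).$$

The fixed vectors of $\pi_p$ span at most one dimension, so $\mathbb E\|B\|_F^2\ge2d_p-2$. The claim follows from $d_p/d^p\to1/p!$. ∎

**Proof of Proposition 2.** By Lemma 1, we may fix a regular head.

Suppose that $N/d^2\to\infty$. For $O\in O(d)$, consider $\langle O,TO^{\otimes(q-1)}\hat T^\top\rangle$ computed from one sample. By (R3), (R4) and (5), its mean is within $\varepsilon$ of $\tau(OR^\top)^q$, and its variance is bounded.

The group $O(d)$ has an operator-norm $\gamma$-net of size $(C/\gamma)^{d^2}$. Using $Cd^2\gamma^{-2}\log(1/\gamma)$ samples, median-of-means estimates the means at all net points to accuracy $\gamma$, with probability $1-o(1)$. Let $\gamma\to0$ slowly. The maximizer over the net then has $\tau(OR^\top)^q\to1$, which suffices for odd $q$.

For even $q$ we must also choose a sign. In this case $q\ge4$, so $\sqrt d\,\varepsilon\to0$. With $\hat T,\hat v$ from two fresh batches, (R4) and (5) give

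$$v^\top TO^{\otimes(q-1)}\hat T^\top\hat v=\tau(OR^\top)^{q-1}|v|^2+o(1)$$

in probability. The sign of this statistic selects between $O$ and $-O$.

Now suppose that $N/d^2\to0$. The mutual information between $R$ and the samples is at most $\frac N2\log(1+C_0^2/\sigma^2)$. For fixed $B$ with $\|B\|_2\le1$, concentration on the two components of $O(d)$ shows that $\langle B,R\rangle$ is centered and sub-Gaussian, with variance proxy $C/d^2$. The Donsker–Varadhan inequality gives $\mathbb E\langle\bar R,R\rangle\le C\sqrt N/d$ for the posterior mean $\bar R$. The least error is $1-\mathbb E\langle\bar R,R\rangle$, which tends to $1$. ∎

## D Discussion and Future Work

Theorem 2 is unconditional for its class of estimators. For general polynomial-time algorithms it is evidence of hardness rather than a proof. It also concerns recovery of the encoder, and does not exclude predictors that bypass the encoder.

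Our model has Gaussian features, linear encoders and polynomial heads with nonzero linear and quadratic parts. We have not optimized the logarithmic factors or the number of devices, and we report no experiments. The theorems concern the architecture of [1], trained by Algorithm 1. Whether the gradient updates of LG-FedAvg reach the same threshold from a random initialization remains open.
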